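# Near-optimal state selection for variable length trajectory hybrid Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable length trajectory compressible hybrid Monte Carlo (VLT-CHMC) turns a symmetric, monotone termination criterion into an exact sampler. This article asks how much better any other use of the same criterion can be. For every such criterion with bounded trajectory lengths, every reversible integrator and every positive target density, we show that one explicit rejection-free rule is optimal per iteration up to a universal constant. No exact rule that stops short of termination has a Dirichlet form more than 90 times larger, for any observable. No rule can bring this constant below 3. VLT-CHMC has no such guarantee: on a Gaussian target with an additive criterion, it loses an unbounded factor however the threshold is tuned. We also consider integrators whose trajectory weights vary by a factor at most $\kappa$. When cost is measured by maximal trajectory length, the largest possible gain over compressible HMC with an optimally randomized number of steps is of order $\sqrt\kappa\log\kappa$.

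## I. INTRODUCTION

Hybrid Monte Carlo (HMC) [1] samples from a probability density by following numerical trajectories of Hamiltonian dynamics. Compressible HMC (CHMC) [2] allows any reversible integrator, provided its Jacobian enters the acceptance probability. In both algorithms the number of steps is chosen before the trajectory is seen.

Nishimura and Dunson [3] removed this restriction. Their VLT-CHMC integrates until a termination criterion is met, and restores detailed balance by accepting or rejecting a move between two sets of states. They report a fivefold gain over CHMC with a variable step size integrator, and suggest that many further algorithms could be designed along similar lines.

Many ways of selecting a state from a trajectory are indeed available. They include acceptance windows [4], the No-U-Turn Sampler (NUTS) [5, 6], the apogee to apogee path sampler [7] and Gibbs self-tuning [8]. Their validity is well understood [8, 9]. Comparisons of efficiency are mostly numerical or concern particular rules and targets, such as two variants of NUTS on a Gaussian [10]. With a single proposal, the Metropolis rule is optimal [11, 12]. With several candidates no rule is uniformly best [13], and the general comparison of Pozza and Zanella [14] loses a factor equal to the number of candidates.

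This article shows that, once the criterion is fixed, the choice of selection rule can be settled up to a universal constant. We give a rule whose Dirichlet form is at least $1/90$ of that of every exact rule respecting the same criterion. The criterion must be symmetric, monotone and of bounded length. The competitor may be nonreversible, and may be designed with full knowledge of the target and the observable. The constant does not depend on the dimension, the trajectory length or the accuracy of the integrator. We know of no earlier optimality result of this kind for trajectory-dependent lengths.

The rule grows a window forward and backward in a uniformly random proportion, and then resamples from a linear density. This device is taken from Chevallier, Power and Sutton [15], who use it for continuous-time piecewise deterministic processes. We apply it to discrete compressible dynamics by measuring the window in probability mass. Our main contribution is the comparison theorem, whose proof is a variant of the classical proof of Hardy's inequality by a weighted Cauchy–Schwarz inequality.

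Section II fixes the setting and reviews VLT-CHMC. Section III develops the algorithm, states the optimality theorem, and gives an example in which VLT-CHMC falls arbitrarily far behind. Section IV determines the largest possible gain over CHMC when the weights along a trajectory have bounded ratio. The longer proofs are in the appendices.

## II. REVIEW OF VARIABLE LENGTH TRAJECTORY CHMC

### A. Basic theory

Let $\rho>0$ be a probability density on a phase space of states $z=(q,p)$. Let $R$ be the momentum flip, and assume $\rho\circ R=\rho$. Let $F$ be a bijection with positive Jacobian $|DF|$ that is reversible, $F^{-1}=R\circ F\circ R$. The orbit of $z_0$ and its *weights* are

$$z_i=F^i(z_0),\qquad w_i=\rho(z_i)\,|DF^i(z_0)|,\qquad i\in\mathbb Z .$$

A *termination criterion* declares each segment $(z_i,\dots,z_j)$ either *admissible* or terminated, as a measurable function of the states in it. We always assume the following.

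* **Symmetry.** $(z_i,\dots,z_j)$ is admissible if and only if $(Rz_j,\dots,Rz_i)$ is.
* **Monotonicity.** Single states are admissible, and so is every subsegment of an admissible segment.
* **Bounded length.** For some $N_{\max}$, no segment with $j-i\ge N_{\max}$ is admissible.

These are the conditions of Ref. 3, with the cap included in the criterion. The monotonicity implication is printed there in the opposite direction, but the form above is the one its examples satisfy. Those examples are elapsed time, other additive functionals, and two tests on the energy error. Any symmetric test, such as a U-turn test, becomes monotone if it is applied to all subsegments.

Let $N(z_0)$ be the first $n$ for which $(z_0,\dots,z_n)$ is terminated. A *selection rule* $P$ moves from $z_0$ to $z_k$ with probability $P(z_0,k)$. It is *exact* if it preserves $\rho$. It *respects the criterion* if the segment between $z_0$ and $z_k$ is always admissible, that is, if

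$$-N(Rz_0)<k<N(z_0).$$

We measure efficiency by the Dirichlet form

$$\mathcal E_P(f)=\frac12\int\rho(z_0)\sum_kP(z_0,k)\,\big(f(z_k)-f(z_0)\big)^2\,{\rm d}z_0 .$$

Suppose that the momentum is drawn afresh before each move. For functions of $q$, $\mathcal E_P$ is then the Dirichlet form of the position chain, and we set ${\rm Gap}(P)=\inf_{f=f(q)}\mathcal E_P(f)/{\rm Var}(f)$. If the position chain is reversible, this is its spectral gap. In that case the integrated autocorrelation time $\tau_P(f)$, which is the number of iterations per effective sample, satisfies the standard variational formula

$$\big(1+\tau_P(f)\big){\rm Var}(f)=2\sup_{\tilde f=\tilde f(q)}\big\{2\,{\rm Cov}(f,\tilde f)-\mathcal E_P(\tilde f)\big\}.\tag{1}$$

Algorithms that may also flip the momentum are covered by this definition. Suppose a $\rho$-preserving kernel moves $Z\sim\rho$ to $Y$ or $RY$, where $Y=F^k(Z)$. Choose between the pairs $(Z,Y)$ and $(RZ,RY)$ with a fair coin. Both coordinates of the chosen pair have law $\rho$, and $RY=F^{-k}(RZ)$. This defines an exact selection rule with the same position chain.

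The *cost* of an iteration is its number of integration steps, including steps at which termination is detected. We do not count the work of evaluating the criterion.

### B. Example: VLT-CHMC as a selection rule

Call a terminated segment *minimal* if all its proper subsegments are admissible. Minimal segments are not nested. Their index intervals along an orbit can therefore be listed as $[\alpha_k,\beta_k]$, with both endpoints strictly increasing. If $\alpha_{k-1}<0\le\alpha_k$, then $N(z_0)=\beta_k$, and the two sets used by VLT-CHMC are

$$S=\{z_i:\alpha_{k-1}<i\le\alpha_k\},\qquad S^*=\{Rz_j:\beta_k\le j<\beta_{k+1}\}.$$

Finding them costs $\beta_{k+1}-\alpha_{k-1}$ steps. The algorithm moves to $S^*$ with probability $\min\{1,w(S^*)/w(S)\}$ and otherwise stays in $S$. It then draws a state from the chosen set in proportion to the weights.

An accepted move crosses exactly one minimal segment. VLT-CHMC thus respects the *extended criterion*, which terminates a segment once it contains two distinct minimal segments. The extended criterion is again symmetric and monotone, with cap $2N_{\max}$. Its trajectory length is $N^{\rm ext}(z_0)=\beta_{k+1}$, which is at most the cost of VLT-CHMC.

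## III. GROWING WINDOW CHMC

### A. Motivation: overlapping segments and uneven weights

If the maximal admissible segments were disjoint, there would be little to do. Resampling within the current segment in proportion to the weights is optimal up to a factor 2, because $(x-y)^2\le2(x-c)^2+2(y-c)^2$ for any $c$.

In general, however, a state belongs to many maximal segments, whose masses can differ by many orders of magnitude. A single rule has to serve all of them. Counting steps is not enough for this. Consider three states of weights $1,\varepsilon,1$, with a terminating step on either side. A doubling scheme that discards a terminated new half never moves directly between the two heavy states. Its flux between them is therefore $O(\varepsilon)$, although swapping them is exact and respects the criterion. This suggests growing the trajectory by mass.

### B. Algorithm: a window on the mass axis

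Give the state $z_i$ the *cell* $C_i=[s_i,s_{i+1}]$, where $s_0=0$ and $s_{i+1}-s_i=w_i$. The algorithm picks a point $x\in C_0$ and enlarges the window $[x-uL,\;x+(1-u)L]$ until the criterion stops it.

**Algorithm 1 (growing window CHMC).** One iteration consists of the following steps.

1. Sample the momentum from its conditional density to obtain $z_0$. Draw $x$ uniformly from $C_0$ and $u$ uniformly from $(0,1)$. Set $i=j=0$.
2. Let $L_-=(x-s_i)/u$ and $L_+=(s_{j+1}-x)/(1-u)$.
   * If $L_-<L_+$, compute $z_{i-1}$. If $(z_{i-1},\dots,z_j)$ is admissible, decrease $i$ by one and repeat Step 2. Otherwise *stop on the left* with $L=L_-$.
   * If $L_-\ge L_+$, compute $z_{j+1}$. If $(z_i,\dots,z_{j+1})$ is admissible, increase $j$ by one and repeat Step 2. Otherwise *stop on the right* with $L=L_+$.
3. Draw $u'\in(0,1)$ with density $2u'$ after a stop on the left, and with density $2(1-u')$ after a stop on the right.
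4. Move to the state whose cell contains $x+(u'-u)L$.

We denote this selection rule by $P_*$. It respects the criterion and has no acceptance step. It does not change when all weights are multiplied by a constant. Its cost is

$$j-i+1\le\min\{N_{\max},\;N(z_0)+N(Rz_0)-1\}.\tag{2}$$

In particular, its mean cost at stationarity is less than $2\,\mathbb E_\rho N$.

### C. Theory: detailed balance

Let $X=\bigcup_iC_i$, which is an open interval. Call a real interval admissible if it lies in $[s_i,s_{j+1}]$ for some admissible segment $(z_i,\dots,z_j)$. For $t\in X$, let $I_t=[t-r(t),t+r(t)]$ be the largest admissible interval centered at $t$. Explicitly,

$$r(t)=\max_{(z_i,\dots,z_j)\ \text{admissible}}\ \min\{t-s_i,\ s_{j+1}-t\}\ \ge0 .$$

Locally only finitely many segments matter, so $r$ is continuous and piecewise linear with slopes $\pm1$. Define

$$y_u(t)=t+(2u-1)\,r(t),\qquad \lambda_t(u)=\partial_ty_u(t)=\begin{cases}2u,&r'(t)=1,\\ 2(1-u),&r'(t)=-1.\end{cases}$$

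For $0<u<1$, the map $y_u$ is continuous and strictly increasing, and it moves each point by at most $N_{\max}$ cells. It is therefore a bijection of $X$. Under the substitution $x=y_u(t)$,

$${\rm d}x\,{\rm d}u=\lambda_t(u)\,{\rm d}t\,{\rm d}u .\tag{3}$$

Suppose the algorithm stops on the left. Almost surely its window is $[s_i,b]$ with $b$ in the interior of $C_j$. For every $\tilde b$ near $b$, the interval $[s_i,\tilde b]$ is admissible and cannot be extended to the left. Hence the window is $I_t$, where $t$ is its midpoint, and $r'(t)=1$. In the same way, a stop on the right gives a window $I_t$ with $r'(t)=-1$. In both cases $x=y_u(t)$.

By (3), Step 3 therefore redraws $u$ from its conditional density $\lambda_t$ given $t$. Let $\theta_t$ be the law of $y_u(t)$ for $u\sim\lambda_t$. Then

$$w_i\,P_*(z_i,j-i)=\int_X\theta_t(C_i)\,\theta_t(C_j)\,{\rm d}t .\tag{4}$$

The right side is symmetric in $i$ and $j$, which gives detailed balance with respect to $\rho$ (Appendix A).

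### D. Theoretical efficiency: comparison with all exact rules

**Theorem 1.** *Let $\rho$, $F$ and the criterion satisfy the assumptions of Section II A. Every exact selection rule $P$ that respects the criterion satisfies*

$$\mathcal E_P(f)\le90\,\mathcal E_{P_*}(f)\qquad\text{for all }f\in L^2(\rho).\tag{5}$$

*Conversely, for every $C<3$ there is a finite system with a criterion on which no exact rule respecting the criterion can replace $P_*$ in (5) with constant $C$.*

The proof is in Appendix B. Together with (1), the theorem gives

$${\rm Gap}(P)\le90\,{\rm Gap}(P_*),\qquad 1+\tau_{P_*}(f)\le90\,\big(1+\tau_P(f)\big),$$

where the second bound assumes that the position chain of $P$ is reversible. In particular, if any exact rule respecting the criterion has a positive gap, then so does Algorithm 1.

Applying Theorem 1 and (2) to the extended criterion bounds every modification of the final steps of VLT-CHMC.

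**Corollary.** *Under the same assumptions, run Algorithm 1 with the extended criterion. Its mean cost at stationarity is at most twice that of VLT-CHMC. Inequality (5) holds for VLT-CHMC, and for every other exact rule that selects an index $j$ with $\alpha_{k-1}<j<\beta_{k+1}$.*

These comparisons are per iteration. They do not say that a given criterion is well chosen, and a criterion that allows needlessly long trajectories still wastes computation.

### E. Example: an unbounded improvement over VLT-CHMC

Let $\rho$ be the standard Gaussian density on $(q,p)\in\mathbb R^2$. Let $F$ be the exact Hamiltonian flow over time $\pi/n$, with $n$ even. Take the additive criterion of Ref. 3,

$$\sum_{l=i+1}^{j}\big(a(z_{l-1})+a(z_l)\big)>c,\qquad a(q,p)=\mathbf 1\{q>0\},\quad c\ge0 .$$

For each $c$ the trajectory length is bounded, and we impose no further cap.

**Proposition.** *For every threshold $c$, fixed or drawn independently at each iteration, VLT-CHMC has gap at most $4/n$ and mean cost at least $n/2$. With $c=n$, Algorithm 1 has gap at least $1/90$ and cost at most $2n$.*

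*Proof.* Almost every orbit alternates between runs of $n$ states with $q>0$ and $n$ states with $q<0$. All weights on an orbit are equal. Define a clock by $T_l-T_{l-1}=a(z_{l-1})+a(z_l)$.

The clock is constant on a negative run, so $|S|\ge n$ when $q_0<0$. If the trajectory from $z_i$ terminates at $z_j$, then $T_{j-1}-c\le T_i<T_j-c$. Clock values within $S$ thus differ by less than 2, whereas those of two positive states differ by at least 2. Hence $S$ contains at most one positive state, and by symmetry so does $S^*$.

Each entry of $S$ or $S^*$ is selected with probability at most $1/|S|$. From $q_0<0$, the chain therefore reaches $q>0$ with probability at most $2/n$. The test function $\mathbf 1\{q<0\}$ gives the bound on the gap. The cost is at least $n$ whenever $q_0<0$. Both estimates survive averaging over $c$.

For $c=n$, every segment of $n/2$ steps is admissible and every segment of $2n$ steps is terminated. The rule that always advances $n/2$ steps returns the fresh momentum as the new position, so it has gap 1. Theorem 1 and (2) complete the proof. ∎

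The gap per integration step thus improves by a factor of order at least $n$. The target is easy, and the criterion leaves room for a perfect sampler. The loss comes from pairing a large set with a small one.

## IV. SPECIAL CASE: THE LARGEST GAIN OVER CHMC

The main application in Ref. 3 is to variable step size integrators. For the exact time-rescaled flow with step size controller $g$, Appendix A of that paper shows that $w_i=\rho(z_0)\,g(z_i)/g(z_0)$. If the step sizes vary by a factor at most $\kappa$, then

$$w_i\le\kappa\,w_j\quad\text{for all }i,j,\text{ on almost every orbit.}\tag{6}$$

For a numerical integrator, $\kappa$ must also absorb the integration error. Under (6), the acceptance probability of CHMC can be as small as $1/\kappa$, so one might expect gains of order $\kappa$. For trajectories of a given maximal length, the true order is smaller.

Let ${\rm CHMC}(\nu)$ denote CHMC with the number of steps drawn from a law $\nu$, and let $\bar\nu$ be the mean of $\nu$.

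**Theorem 2.** *There are universal constants $c_0,C_0>0$ with the following properties.*

*(a) Let $\kappa\ge2$ and $n\ge1$. There is a law $\nu$, depending only on $\kappa$ and $n$, such that under (6) every exact rule $P$ that moves at most $n$ steps satisfies*

$$\frac{\mathcal E_P(f)}{n}\le C_0\sqrt\kappa\,\log\kappa\;\frac{\mathcal E_{{\rm CHMC}(\nu)}(f)}{\bar\nu}$$

*for all square-integrable $f=f(q)$. Condition (6) is needed only for $|i-j|<4n$.*

*(b) For all sufficiently large $\kappa$ and all $n\ge\sqrt\kappa\log\kappa$, there is a time-rescaled Hamiltonian flow, with piecewise constant controller, that satisfies (6). On it, Algorithm 1 with termination after $n$ steps has cost $n$ and satisfies*

$$\frac{{\rm Gap}(P_*)}{n}\ge c_0\sqrt\kappa\,\log\kappa\;\sup_\nu\frac{{\rm Gap}({\rm CHMC}(\nu))}{\bar\nu}.$$

The proof is in Appendix C. Part (a) charges $P$ for its maximal length. It does not limit the additional saving of a rule whose mean length is much smaller than its maximum.

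## APPENDIX A: REDUCTION TO A SINGLE ORBIT

The change of variables formula and the chain rule give

$$\int w_i(z_0)\,G(z_i)\,{\rm d}z_0=\int\rho\,G,\qquad w_{i+k}(z_0)=w_k(z_i)\,|DF^i(z_0)|.\tag{A1}$$

For a selection rule $P$, define the fluxes $Q_{ij}=w_iP(z_i,j-i)$. By (A1), for $G\ge0$,

$$\int\sum_kQ_{0k}\,G(z_0,z_k)\,{\rm d}z_0=\int\sum_kQ_{k0}\,G(z_k,z_0)\,{\rm d}z_0 .$$

Symmetry of $Q$ therefore implies detailed balance. If $P$ is exact, taking $G$ to depend only on its second argument gives $\sum_kQ_{k0}=w_0$ almost everywhere. Shifting along the orbit, we obtain on almost every orbit

$$\sum_jQ_{ij}=\sum_jQ_{ji}=w_i\qquad\text{for all }i.\tag{A2}$$

For a finitely supported sequence $\phi$, set $D_P(\phi)=\frac12\sum_{i,j}Q_{ij}(\phi_i-\phi_j)^2$.

**Lemma.** *Let $P$ and $P'$ be exact rules that move at most $K$ steps. Suppose that on almost every orbit $D_P(\phi)\le C\,D_{P'}(\phi)$ for all finitely supported $\phi$. Then $\mathcal E_P\le C\,\mathcal E_{P'}$ on $L^2(\rho)$.*

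*Proof.* Take $\phi_i=f(z_i)\mathbf 1\{|i|\le M\}$ and integrate over $z_0$. For either rule, (A1) shows that each row with $|i|\le M-K$ contributes exactly $\mathcal E(f)$. Each of the $4K$ rows with $M-K<|i|\le M+K$ contributes between $0$ and $2\|f\|_{L^2(\rho)}^2$, by exactness. All other rows vanish. Divide by $2M$ and let $M\to\infty$. ∎

## APPENDIX B: PROOF OF THEOREM 1

Fix an orbit on which (A2) holds, and a finitely supported $\phi$. Regard $\phi$ as the step function on $X$ with value $\phi_i$ on $C_i$. By the Lemma, it suffices to prove $D_P\le90D_*$, where $D_P=D_P(\phi)$ and $D_*=D_{P_*}(\phi)$.

Let $\Pi$ be the measure on $X^2$ that spreads the mass $Q_{ij}$ uniformly over $C_i\times C_j$. By (A2), both of its marginals are Lebesgue measure. Moreover,

$$2D_P=\int\big(\phi(x)-\phi(y)\big)^2\,{\rm d}\Pi .$$

Write $[x,y]$ for the interval between $x$ and $y$, in either order. Since $P$ respects the criterion, for $\Pi$-almost every pair this interval lies in the interior of an admissible interval. In particular, $r>0$ on it.

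Let $\mu(t)$ and $\sigma^2(t)$ be the mean and variance of $\phi$ under $\theta_t$. By (4),

$$D_*=\int_X\sigma^2(t)\,{\rm d}t .$$

We construct a smoothed function $\bar\phi$, and bound both $\phi-\bar\phi$ and the increments of $\bar\phi$ in terms of $D_*$.

### 1. A smoothed observable

Define

$$m(t)=\int_0^16u(1-u)\,\phi(y_u(t))\,{\rm d}u,\qquad e(t)=m(t)-\mu(t).$$

The ratio $6u(1-u)/\lambda_t(u)$ equals $3(1-u)$ or $3u$. Under $\lambda_t$ it has mean 1 and variance $1/2$. Since $e(t)$ is its covariance with $\phi(y_u(t))$,

$$e(t)^2\le\tfrac12\sigma^2(t).\tag{B1}$$

On the set $\{r>0\}$ we have

$$r^3m=\frac34\int_{t-r}^{t+r}\phi(y)\,(y-t+r)(t+r-y)\,{\rm d}y ,$$

so $m$ is locally Lipschitz there. Where $r'=1$, the left endpoint is fixed and the right endpoint moves at speed 2. The derivative of the right side is then $\frac32\int_{I_t}\phi(y)(y-t+r)\,{\rm d}y=3r^2\mu$. Where $r'=-1$, the same calculation gives $-3r^2\mu$. Thus $(r^3m)'=3r^2r'\mu$, and

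$$|m'(t)|=3\,|e(t)|/r(t)\quad\text{almost everywhere.}\tag{B2}$$

Now set $\bar\phi(x)=\int_0^1m(y_u^{-1}(x))\,{\rm d}u$. Jensen's inequality, (3) and (B1) give

$$\|\phi-\bar\phi\|_{L^2(X)}^2\le\iint\big(\phi(y_u(t))-m(t)\big)^2\lambda_t(u)\,{\rm d}u\,{\rm d}t=\int(\sigma^2+e^2)\,{\rm d}t\le\tfrac32D_* .\tag{B3}$$

### 2. Increments along an admissible move

Take a pair $(x,y)$ as above. If $r(t)=0$, then $y_u(t)=t\notin[x,y]$. Hence $r>0$ on the compact interval $y_u^{-1}([x,y])$, and we may integrate $m'$ over it. Averaging over $u$ gives

$$|\bar\phi(x)-\bar\phi(y)|\le\int_X|m'(t)|\,\frac{|[x,y]\cap I_t|}{|I_t|}\,{\rm d}t .\tag{B4}$$

By the maximality of $I_t$, the admissible interval $[x,y]$ cannot contain $I_t$ in its interior. So if the two intervals meet, then $x$ or $y$ belongs to $I_t$, and the overlap lies on one side of that point.

Put $h(u)=\max\{u,1-u\}$. Define $h_t$ by $h_t(y_u(t))=h(u)$ on $I_t$, and $h_t=0$ elsewhere. We have shown that

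$$\frac{|[x,y]\cap I_t|}{|I_t|}\le h_t(x)+h_t(y).\tag{B5}$$

### 3. A Hardy-type estimate

Let $\xi\ge0$ have norm 1 in $L^2(\Pi)$. Let $v$ be the sum of the two marginal densities of the measure $\xi\Pi$. The marginals of $\Pi$ are Lebesgue measure, so conditional Jensen gives $\|v\|_{L^2(X)}\le2$. By (B2), (B4) and (B5),

$$\int\xi\,|\bar\phi(x)-\bar\phi(y)|\,{\rm d}\Pi\le\int_X|m'(t)|\int_{I_t}h_t(y)v(y)\,{\rm d}y\,{\rm d}t=6\int_X|e(t)|\,B(t)\,{\rm d}t,\tag{B6}$$

where $B(t)=\int_0^1h(u)\,v(y_u(t))\,{\rm d}u$.

Introduce the weight

$$\omega(u)=\frac{h(u)}{\sqrt{u(1-u)}},\qquad \Omega=\int_0^1\omega(u)\,{\rm d}u=1+\frac\pi2 .$$

The function $h^2/(\lambda_t\omega)$ equals $(1-u)\omega/2$ or $u\omega/2$. Since $\omega$ is symmetric about $1/2$, its integral is $\Omega/4$ in both cases. The Cauchy–Schwarz inequality gives

$$B(t)^2\le\frac\Omega4\int_0^1v(y_u(t))^2\,\lambda_t(u)\,\omega(u)\,{\rm d}u .$$

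For each fixed $u$ we have $\int_Xv(y_u(t))^2\lambda_t(u)\,{\rm d}t=\|v\|^2\le4$. Hence $\|B\|_{L^2(X)}\le\Omega$. Substitute this and (B1) into (B6), and take the supremum over $\xi$:

$$\|\bar\phi(x)-\bar\phi(y)\|_{L^2(\Pi)}\le3\sqrt2\,\Omega\sqrt{D_*}.\tag{B7}$$

Finally, apply the triangle inequality in $L^2(\Pi)$, using (B3) at each endpoint:

$$\sqrt{2D_P}\le\big(\sqrt6+3\sqrt2\,\Omega\big)\sqrt{D_*}.$$

Thus $D_P\le(\sqrt3+3+3\pi/2)^2D_*\le90D_*$, which proves (5).

### 4. The constant cannot be smaller than 3

Let $K\ge4$ be even. Take the uniform law on $q\in\mathbb Z/4K\mathbb Z$ and $p=\pm1$, with $F(q,p)=(q+p,p)$. Divide the cycle into $K$ blocks of four consecutive sites. A segment is admissible if it stays within two adjacent blocks.

Give the blocks the heights $0,1,\dots,K/2,\dots,2,1$ in cyclic order. Independently in each block, assign the sign $+1$ to two randomly chosen sites and $-1$ to the other two. Let $f$ be height plus sign.

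The expected squared difference of $f$ is $3$ for sites in adjacent blocks, and $8/3$ for distinct sites in one block. So for any exact rule $P'$ respecting the criterion, some choice of signs has $\mathcal E_{P'}(f)\le3/2$.

For that choice, define $P$ as follows. For each pair of adjacent blocks, swap the negative sites of the lower block with the positive sites of the higher one. Omit one pair at the top block and one at the bottom block, so that no site is used twice. This rule is exact and respects the criterion. It changes $f$ by $\pm3$ on a fraction $1-2/K$ of the sites, so $\mathcal E_P(f)=\frac92(1-2/K)$. Letting $K\to\infty$ completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 2

Below, $c$ and $C$ denote positive universal constants that may change from line to line.

### 1. Upper bound

As a selection rule, CHMC with $k$ steps has the orbit form

$$D_k(\phi)=\tfrac12\sum_i\min\{w_i,w_{i+k}\}(\phi_i-\phi_{i+k})^2 .$$

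Choose $J$ with $2n\le2^J<4n$. Divide $\mathbb Z$ into blocks $B$ of length $2^J$, with a uniformly random offset. Two indices at distance at most $n$ share a block with probability at least $1/2$. By (A2),

$$D_P\le4\,\mathbb E\sum_BV(B),\qquad V(B)=\min_{b\in\mathbb R}\sum_{i\in B}w_i(\phi_i-b)^2 .\tag{C1}$$

For a block $B$, put

$$A_l=\sum_{\substack{i,j\in B\\0<j-i\le2^l}}\min\{w_i,w_j\}(\phi_i-\phi_j)^2 .$$

The sum of $A_l$ over all blocks is at most $2\sum_{k\le2^l}D_k$. We bound $V(B)$ by the $A_l$. By homogeneity we may assume $1\le w_i\le\kappa$ on $B$.

Let $M=\min\{J,\lceil\log_2(\sqrt\kappa\log_2\kappa)\rceil\}$. Let $H$ consist of the $2^{J-M}$ heaviest indices in $B$, and let $b$ be the unweighted mean of $\phi$ on $H$. For $i\notin H$ and $j\in H$ we have $w_i=\min\{w_i,w_j\}$. Jensen's inequality therefore gives

$$\sum_{i\in B\setminus H}w_i(\phi_i-b)^2\le2^{M-J}A_J .\tag{C2}$$

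If $M=J$, then $H$ is a single index and contributes nothing. Otherwise, let $\phi^{(l)}$ be the function obtained by averaging $\phi$ over the dyadic subblocks of length $2^l$. In the unweighted norm on $B$,

$$\|\phi^{(l-1)}-\phi^{(l)}\|^2\le\|\phi-\phi^{(l)}\|^2\le2^{-l}A_l .$$

Decompose

$$\phi-\phi^{(J)}=\big(\phi-\phi^{(J-M)}\big)+\sum_{l=J-M+1}^J\big(\phi^{(l-1)}-\phi^{(l)}\big).$$

The $l$th term of the sum is constant on subblocks of length $2^{l-1}$. At most a fraction $|H|/2^{l-1}$ of its squared norm therefore lies on $H$, so its squared norm on $H$ is at most $2|H|4^{-l}A_l$. The first term satisfies the same bound with $l=J-M$. Since $b$ minimizes the unweighted sum of squares on $H$, the Cauchy–Schwarz inequality gives

$$\sum_{i\in H}w_i(\phi_i-b)^2\le2\kappa(M+1)\,2^{J-M}\sum_{l=J-M}^J4^{-l}A_l .\tag{C3}$$

Combining (C1)–(C3) yields $D_P\le\sum_{k\ge1}\gamma_kD_k$, where

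$$\gamma_k=8\cdot2^{M-J}\mathbf 1\{k\le2^J\}+16\kappa(M+1)\,2^{J-M}\,\mathbf 1\{M<J\}\sum_{l=J-M}^J4^{-l}\mathbf 1\{k\le2^l\}.$$

Using $\sum_{k\le2^l}k\le4^l$ and the choice of $M$,

$$\sum_kk\gamma_k\le8\cdot2^J\Big(2^M+2\kappa(M+1)^22^{-M}\mathbf 1\{M<J\}\Big)\le Cn\sqrt\kappa\log\kappa .$$

Take $\nu_k\propto\gamma_k$. Then $D_P\le\big(\sum_kk\gamma_k\big)D_{{\rm CHMC}(\nu)}/\bar\nu$, and the Lemma proves (a).

### 2. A system attaining the bound

Put $\delta=1/(\sqrt\kappa\log\kappa)$. On the circle $\mathbb R/\mathbb Z$, let $g=\kappa$ on the two arcs of radius $\delta$ around $0$ and $1/2$, and let $g=1$ elsewhere. Set $Z=\int g$, so that $\max\{1,4\kappa\delta\}\le Z\le4\kappa\delta+1$. Take

$$\rho(x,p)\propto g(x)\,e^{-p^2/2},\qquad F(x,p)=(x+p/n,\ p).$$

In the coordinate $q=\int_0^xg$, this is a free particle with uniform target on a circle of length $Z$. The map $F$ is its exact time-rescaled flow, with controller $g$ and $\Delta s=1/n$. Condition (6) holds.

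*Every version of CHMC is slow.* Let $d(x)$ be the distance from $x$ to $0$, and let $\Lambda=\log(1/(4\delta))\ge c\log\kappa$. Define

$$f(x)=\begin{cases}1,&d(x)\le\delta,\\ \Lambda^{-1}\log\big(1/(4d(x))\big),&\delta<d(x)<1/4,\\ 0,&d(x)\ge1/4.\end{cases}$$

For large $\kappa$, each arc has probability at least $1/3$, so ${\rm Var}(f)\ge c$. The function $f$ is $\Lambda^{-1}$-Lipschitz in $\log d$. Hence, for every real $y$,

$$\int\big(f(x+y)-f(x)\big)^2{\rm d}x\le\frac4{\Lambda^2}\int_0^\infty\log^2\Big(1+\frac{|y|}t\Big){\rm d}t=\frac{C|y|}{\Lambda^2}.\tag{C4}$$

CHMC with $k$ steps proposes a Gaussian increment $y$ of standard deviation $s=k/n$. At a point $t\in[1/4,3/4]$, the wrapped density of this increment is at most

$$\sum_{j\in\mathbb Z}s^{-1}e^{-(t+j)^2/2s^2}\le\sum_{j\in\mathbb Z}\frac{2s}{(t+j)^2}\le Cs .$$

A proposal from one arc therefore lands in the other with probability at most $C\delta s$.

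The Metropolis flux carries the factor $\min\{g(x),g(x+y)\}/Z$. This equals $1/Z$ unless both points lie in the arcs, and moves within one arc leave $f$ unchanged. By (C4),

$$\mathcal E_{{\rm CHMC}(k)}(f)\le Cs\Big(\frac1{Z\Lambda^2}+\delta\Big)\le\frac{C\delta k}n ,$$

where the last step uses $\kappa\delta^2\log^2\kappa=1$. Averaging over $k$ gives ${\rm Gap}({\rm CHMC}(\nu))/\bar\nu\le C\delta/n$ for every $\nu$.

*Algorithm 1 is fast.* Let a segment be admissible if it has at most $n$ states. Algorithm 1 then costs $n$ steps. Compare it with the following rule $P$. Choose uniformly one of the $n$ windows of $n$ consecutive states that contain $z_0$, and resample within it in proportion to the weights. The fluxes of $P$ are symmetric, so it is exact, and it respects the criterion.

Suppose $1\le p\le5$. A window passes through each arc at most six times. On each pass it has at most $2\delta n+1\le3\delta n$ states in the arc. The sum of $g$ over the window is thus at most $n+36\kappa\delta n\le10nZ$. For $n/4\le k\le n/2$, it follows that

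$$P\big((x,p),k\big)\ge\frac{g(x+kp/n)}{20\,nZ}.$$

For each such $k$, the point $x+kp/n$ covers the whole circle as $p$ ranges over $[1,5]$. Under the Gaussian law of $p$, this range contributes a density of at least $c$ everywhere on the circle. Summing over $k$, the position chain has transition density at least $c\,g(y)/Z$ from every $x$. Hence ${\rm Gap}(P)\ge c$.

Theorem 1 now gives ${\rm Gap}(P_*)\ge c/90$. Together with the bound for CHMC, this proves (b). ∎

## REFERENCES

1. S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth, "Hybrid Monte Carlo," Phys. Lett. B **195**, 216 (1987).
2. Y. Fang, J. M. Sanz-Serna and R. D. Skeel, "Compressible generalized hybrid Monte Carlo," J. Chem. Phys. **140**, 174108 (2014).
3. A. Nishimura and D. Dunson, "Variable length trajectory compressible hybrid Monte Carlo," arXiv:1604.00889.
4. R. M. Neal, "An improved acceptance procedure for the hybrid Monte Carlo algorithm," J. Comput. Phys. **111**, 194 (1994).
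5. M. D. Hoffman and A. Gelman, "The No-U-Turn Sampler: adaptively setting path lengths in Hamiltonian Monte Carlo," J. Mach. Learn. Res. **15**, 1593 (2014).
6. M. Betancourt, "A conceptual introduction to Hamiltonian Monte Carlo," arXiv:1701.02434.
7. C. Sherlock, S. Urbas and M. Ludkin, "The apogee to apogee path sampler," arXiv:2112.08187.
8. N. Bou-Rabee, B. Carpenter and M. Marsden, "GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo," arXiv:2404.15253.
9. A. Durmus, S. Gruffaz, M. Kailas, E. Saksman and M. Vihola, "On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers," arXiv:2307.03460.
10. S. Gruffaz, K. Kim, F. Guehtar, H. Duval-Decaix and P. Trautmann, "A theoretical comparison of No-U-Turn Sampler variants," arXiv:2603.18640.
11. P. H. Peskun, "Optimum Monte-Carlo sampling using Markov chains," Biometrika **60**, 607 (1973).
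12. L. Tierney, "A note on Metropolis-Hastings kernels for general state spaces," Ann. Appl. Probab. **8**, 1 (1998).
13. H. Tjelmeland, "Using all Metropolis-Hastings proposals to estimate mean values," technical report, Norwegian University of Science and Technology (2004).
14. F. Pozza and G. Zanella, "On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms," arXiv:2410.23174.
15. A. Chevallier, S. Power and M. Sutton, "Towards practical PDMP sampling: Metropolis adjustments, locally adaptive step-sizes, and NUTS-based time lengths," arXiv:2503.11479.
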